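# FROM THE CUMULATIVE MARGIN TO A PERIOD-TWO LAW FOR GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

At the Edge of Stability (EoS), gradient descent nearly reverses each of its updates, and quantities measured along the run look two-periodic. Recent convergence theory for this regime rests on a cumulative stability margin and on descent conditions over blocks of $k$ steps. We ask how often the period-two pattern can break. Consider an analytic or semi-algebraic loss with locally Lipschitz Hessian, an arbitrary step size, and a bounded run of $N$ steps. We prove that, at every polynomial resolution, the total relative change of a tame observable between times $t$ and $t+2$ is at most $N^{o(1)}$ times one plus the path length. Hence a cumulative margin of order at least $N^{-\beta}$ allows at most $N^{(1+\beta)/2+o(1)}$ sign reversals along the even and odd iterates. Least-squares examples attain this exponent for every $\beta\in(0,1)$. We deduce that, when the margin decays polynomially, the $k$-step condition forces two-step descent at almost all times. We also construct runs that satisfy this condition while every shorter block increases the loss infinitely often.

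## 1 INTRODUCTION

When a neural network is trained by gradient descent (GD) with step size $\eta$, its sharpness commonly rises to $2/\eta$ and the iterates begin to oscillate (Cohen et al., 2021). Anonymous (2027) describes this regime through the *margin* $m_t=1-\eta\tilde\lambda^t/2$, where $\tilde\lambda^t$ is the curvature averaged along the $t$-th update. The stepwise margins change sign. Their gradient-weighted average $M^g_{0:N}$ is observed to decay like a power $N^{-\beta}$, and lower bounds on it give convergence rates. That work obtains such bounds from a condition $(C^k_m)$ on blocks of $k$ steps, and leaves open whether the condition can coexist with persistent $k$-cyclic oscillations. Behind this lies a more general question: *how often can the margin, or any other quantity measured along the run, depart from a pattern of period two?*

Linearization does not settle it. Near the threshold, the two-step change of the loss can have order $\|g_t\|^{2m+2}$ for any $m$, so its sign depends on arbitrarily high Taylor coefficients. Several eigenvalues may also sit at the threshold, next to a singular set of minimizers, where the usual normal forms are unavailable.

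We show that the cumulative margin alone gives the answer. Theorem 1 bounds the departure from period two by the path length of the run, up to a factor $N^{o(1)}$. It assumes nothing about the step size, the Hessian spectrum or the geometry of the critical set. A bound $M^g_{0:N}\ge cN^{-\beta}$ then leaves room for at most $N^{(1+\beta)/2+o(1)}$ sign reversals (Corollary 2). Under $(C^k_m)$ and a polynomially decaying margin, the loss decreases over two steps at a set of times of density one (Theorem 3).

Both conclusions are sharp. Proposition 4 attains the exponent $(1+\beta)/2$ for every $\beta\in(0,1)$. Proposition 5 gives runs that satisfy the $k$-step condition and need the full block length infinitely often, as frequently as Theorem 3 permits.

The closest results concern gradient *flows*, for which Ding (2026) and Do et al. (2026) proved that tame observables change sign only finitely often. Our examples show that this fails at the EoS, even along even iterates, and Theorem 1 gives the rate at which it can fail. Appendix A discusses these works and what we borrow from them.

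## 2 FROM THE CUMULATIVE MARGIN TO PERIOD TWO

### 2.1 SETTING AND OBSERVABLES

We call a function on $\mathbb R^d$ *tame* if its restriction to every closed ball is globally subanalytic. Semi-algebraic functions and real-analytic functions are tame. Throughout, **$f$ is tame and $C^2$, with locally Lipschitz Hessian**. This covers networks built from tanh, GELU and softmax layers, with squared or cross-entropy loss.

Fix any $\eta>0$ and write
$$g=\nabla f,\qquad G(x)=x-\eta g(x),\qquad x_{t+1}=G(x_t),\qquad g_t=g(x_t).$$
The stepwise and cumulative margins of Anonymous (2027) are characterized by
$$f(x_t)-f(x_{t+1})=\eta m_t\|g_t\|^2,\qquad f(x_0)-f(x_N)=\eta M^g_{0:N}\sum_{t<N}\|g_t\|^2. \tag{1}$$
We measure path length by $\Lambda_N:=1+\sum_{t<N}\|g_t\|$.

An *observable* is a tame, locally Lipschitz function $h:\mathbb R^d\to\mathbb R$. Examples are the block decrease $f-f\circ G^k$, the sharpness excess $\lambda_{\max}(\nabla^2f)-2/\eta$, and each coordinate of the gradient. The observable $f-f\circ G$ has the sign of the margin.

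**Definition 1.** *Fix $A>0$ and the resolution $\sigma=N^{-A}$. The two-step variation of $h$ is*
$$\operatorname{Var}_N(h):=\sum_{t<N}\frac{|h(x_{t+2})-h(x_t)|}{|h(x_{t+2})|+|h(x_t)|+\sigma}. \tag{2}$$
*Split $(h(x_t))_{t\le N+1}$ into its even and odd subsequences, and delete the terms of modulus less than $\sigma$. The total number of sign changes that remain is the number of slips, $\operatorname{Sl}_N(h)$.*

Both quantities vanish on a two-periodic sequence. Since $A$ is arbitrary, they detect effects of every polynomial size.

### 2.2 THE PERIOD-TWO LAW

**Theorem 1.** *Let $h$ be an observable, let $\mathcal K\subset\mathbb R^d$ be compact, and let $A,\varepsilon>0$. There is a constant $C=C(f,\eta,h,\mathcal K,A,\varepsilon)$ such that, for every $N\ge1$ and every GD trajectory $x_0,\dots,x_{N+1}$ in $\mathcal K$,*
$$\operatorname{Var}_N(h)\le CN^{\varepsilon}\Lambda_N .$$

**Corollary 2.** *In the same setting, if $M^g_{0:N}>0$, then*
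$$\operatorname{Sl}_N(h)\le3\operatorname{Var}_N(h)\le CN^{\varepsilon}\Big(1+\sqrt{N/M^g_{0:N}}\Big).$$
*In particular, a bounded trajectory with $M^g_{0:N}=\Omega(N^{-\beta})$, $0\le\beta<1$, has at most $N^{(1+\beta)/2+o(1)}$ slips.*

*Proof sketch:* For $\eta=1$, two GD steps can be written as
$$G^2(x)=x-\nabla\Psi(x)-e(x),\qquad \Psi:=2f-\tfrac12\|g\|^2. \tag{3}$$
The curvature of $\Psi$ is at most $1+O(\|g\|)$, however sharp $f$ is, and $e$ has local Lipschitz constant $O(\|g\|)$. Where the gradient is small, two steps therefore form one *stable* gradient step, perturbed by a field that can rotate the trajectory only at rate $\|g\|$.

An observable can change quickly in relative terms only near a lower-dimensional set. In a tube around that set, we build a Lyapunov function of size $O(\log N)$ that pays for the normal motion. Motion along the set is handled by induction on its dimension. The full proof is in Appendix C.

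**Remark 1 (Resolution and smoothness are needed).** Take $\eta=1$, coordinates $w_j$ indexed by $\mathbb Z/3$, and $h=w_1-w_2$.

- For $f=\frac12\|w\|^2-\sum_jw_j^2w_{j+1}$, we have $G(r\mathbf e_j)=r^2\mathbf e_{j+1}$. Starting from $\mathbf e_1/2$, the path length is finite and the sign of $h$ has period three. So $\sigma$ cannot be set to zero.
- For the ReLU loss $f=\frac12\sum_j(w_j-w_{j+1})_+^2$, we have $G(r\mathbf e_j)=r\mathbf e_{j+1}$ for $r>0$. Taking $r=1/N$ and $A=2$ gives order $N$ slips with $\Lambda_N=O(1)$. So a Lipschitz gradient does not suffice.

## 3 CONSEQUENCES FOR CONDITION $(C^k_m)$

Put $S_k=\sum_{j<k}g\circ G^j$ and $B_k=\sum_{j<k}\|g\circ G^j\|^2$. Along a trajectory, condition $(C^k_m)$ of Anonymous (2027) asks for a bound $\|\nabla^2f\|_2\le L$ near the segments $[x_t,x_{t+k}]$, together with
$$\mathcal C^{(k)}_L(x_t):=\langle g_t,S_k(x_t)\rangle-\frac{\eta L}2\|S_k(x_t)\|^2\ge cB_k(x_t)^{m+1}. \tag{4}$$
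By Taylor's theorem, it implies
$$f(x_t)-f(x_{t+k})\ge\eta cB_k(x_t)^{m+1}. \tag{5}$$

A priori, the loss could rise for $k-1$ steps and fall on the last one, in every block. The next result excludes this for $k\ge3$ whenever the cumulative margin decays like a power.

**Theorem 3.** *Let a bounded trajectory with $g_0\ne0$ satisfy $(C^k_m)$, and assume $M^g_{0:N}=O(N^{-\beta})$ for some $\beta>0$. For every $\varepsilon>0$, the inequality*
$$f(x_t)-f(x_{t+2})\ge\frac1{2k}\big(f(x_t)-f(x_{t+k})\big)>0$$
*holds for all but $O(N^\varepsilon\Lambda_N)$ times $t<N$. Moreover, $\Lambda_N=O(N^{1-1/(2m+2)})$, so the exceptional times have density zero.*

No resolution appears in this statement, because the hypotheses give a polynomial lower bound on $\|g_t\|$. The proof is in Appendix D.

## 4 LEAST-SQUARES EXAMPLES THAT ATTAIN THE BOUNDS

Our examples have two branches $p,q\in\mathbb R^l$, each of which gates the other:
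$$f(p,q)=\tfrac12\big\|\mathcal M(q)^\top p-\mathcal M(p)^\top q\big\|^2,\qquad\eta=1. \tag{6}$$
Here $\mathcal M$ is an analytic matrix function with $\mathcal M(0)=I$, whose first derivatives at $0$ are skew-symmetric. The residual has the surjective Jacobian $(I,-I)$ at the origin. Hence the origin is a global minimizer of sharpness exactly $2/\eta$, and the Polyak–Łojasiewicz (PL) inequality holds near it.

**Proposition 4.** *For every $\beta\in(0,1)$, there are a loss (6) on $\mathbb R^{10}$ and a trajectory converging to the origin such that, for every $k\ge1$ and $A\ge2$, as $N\to\infty$,*
$$M^g_{0:N}\asymp N^{-\beta},\qquad\Lambda_N\asymp N^{(1+\beta)/2},\qquad\operatorname{Sl}_N(f-f\circ G^k)=\Omega\big(N^{(1+\beta)/2}\big).$$

Thus the exponent in Corollary 2 is optimal, already for the sign of the margin. This run satisfies no condition $(C^k_m)$ on any tail, although it converges under PL with a power-law margin.

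**Proposition 5.** *For every even $k\ge4$, there are a loss (6) on $\mathbb R^6$ and a trajectory converging to the origin such that*

- *$(C^k_4)$ holds along the trajectory, with $M^g_{0:N}\asymp N^{-2/3}$ and $\Lambda_N\asymp N^{5/6}$;*
- *for each $1\le j<k$, we have $f(x_{t+j})>f(x_t)$ at $\Omega(\Lambda_N)$ times $t<N$.*

In Proposition 5 of Anonymous (2027), the full block length is needed only at the start of training. Here the need recurs forever, and its frequency matches Theorem 3 up to $N^\varepsilon$.

*Proof sketch:* GD alternates between the subspaces $q=0$ and $p=0$, and applies $p\mapsto\mathcal M(p)p$ at every step. We choose this map so that an angle advances at a speed comparable to $\|g_t\|$ and modulates the loss. In Proposition 5, the loss rises during a bounded number of steps of each turn, and this number is tuned to $k$. The full proofs are in Appendix E.

## 5 DISCUSSION AND FUTURE WORK

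The cumulative margin was introduced to measure progress. It also limits how irregular a run can be. In the setting of Theorem 3, oscillations that need blocks longer than two can recur forever, but they cannot occupy a positive fraction of the time.

Our constants come from o-minimal geometry and are not explicit, so the results give exponents and no numerical predictions for a given network. We do not know whether $N^\varepsilon$ can be removed from the bound on slips. Unbounded trajectories, which arise for cross-entropy on separable data, are not covered. Momentum methods would need a different statement, since their linearizations can have nonreal eigenvalues.

## AI USE STATEMENT

This paper, including its proofs, was written by a language model. The proofs have not been formally verified, and no experiments were run.

# APPENDIX

## A RELATED WORK

**Period two at the EoS.** Chen & Bruna (2023), Mulayoff & Stich (2026) and MacDonald & Vidal (2026) analyze two-step dynamics near minima under nondegeneracy conditions. Bégout et al. (2026) obtain directional alignment of GD near generic critical points, including oscillatory alignment for large steps. Litman (2026) derives the identity underlying (1), and shows that an approximate two-step return forces the directional curvature close to $2/\eta$. Damian et al. (2023) and Berthier (2026) study the slower self-stabilization cycle that modulates the oscillation. Theorem 1 bounds the frequency of all such modulations without a local model. The principle that symmetric interactions favor period two goes back to Goles & Olivos (1980).

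**Non-oscillation of gradient flows.** Kurdyka et al. (2000) proved Thom's gradient conjecture. The stronger non-oscillation conjecture was proved by Ding (2026) for analytic potentials, and by Do et al. (2026) in arbitrary o-minimal structures. Those theorems concern exact signs in continuous time, and Theorem 1 does not imply them. They also do not apply to (3), which is discrete and has a non-gradient part.

**Borrowed ideas.** Studying the normal displacement from a definable graph, away from a lower-dimensional set, is the strategy of Ding (2026). Lemma 8 and Lemma 9(ii) below are versions of Lemmas 2.2 and 4.2 there. Lemma 7 is a parametric form of the Bochnak–Łojasiewicz inequality used by Kurdyka et al. (2000). The function $\Psi/2$ is the modified loss of Barrett & Dherin (2021) with the sign of the correction reversed. The loss (6) is a least-squares form of the standard device of realizing a map inside a gradient by doubling the variables. The main new step is Proposition 10, which handles finite steps and the non-gradient term.

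## B TOOLS FROM TAME GEOMETRY

*Definable* means globally subanalytic. We use the standard properties of this class: definable choice, uniform finiteness, piecewise monotonicity, generic smoothness, and $\dim(\overline E\setminus E)<\dim E$ (van den Dries & Miller, 1996). Partially defined functions are extended by zero.

Every definable object may depend definably on finitely many real parameters, which we treat as extra coordinates held fixed. The constants $c,C>0$, and those in $O(\cdot)$, may depend on the family but **never on the parameter values**.

Put $\mathsf d(s,s')=|s-s'|/(|s|+|s'|)$, with $\mathsf d(0,0)=0$. For nonzero numbers of the same sign, it equals $\tanh(\frac12|\log(s/s')|)$. For all other distinct pairs it equals $1$. Hence it is a metric. A definable map $u=(u_i)$ defines a *gauge*
$$\mathsf d_u(b,b'):=\sum_i\mathsf d(u_i(b),u_i(b')).$$
Gauges are bounded, and a sum of gauges is a gauge. If $\mathsf d_u(b,b')=\nu\le1/2$, then $u_i(b')=(1+O(\nu))u_i(b)$ for all $i$.

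**Preparation theorem** (Parusiński, 1994; Lion & Rolin, 1997; see Cluckers & Miller, 2011). *Given finitely many definable functions $u_i(b,s)$, $s\in\mathbb R$, their domain has a finite partition into definable graphs $\{s=\alpha(b)\}$ and bands $\{\alpha_-(b)<s<\alpha_+(b)\}$ over definable bases, with possibly infinite walls, such that on each band*
$$u_i(b,s)=a_i(b)\,|s-\theta(b)|^{q_i}\,E_i(\varphi(b,s)). \tag{7}$$
*Here $a_i$ and the center $\theta$ are definable, $q_i\in\mathbb Q$, and $s-\theta(b)$ has a constant nonzero sign. The map $\varphi$ is bounded, with components of the form $a(b)|s-\theta(b)|^q$. Each $E_i$ is analytic and nonvanishing near the closure of the range of $\varphi$.*

Let $c_j(b)$ list the graphs, finite walls and centers. Differentiating (7) gives
$$|\partial_su_i(b,s)|\le\frac{C|u_i(b,s)|}{\min_j|s-c_j(b)|} \tag{8}$$
wherever the denominator is positive.

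**Lemma 6 (Lifting).** *For every definable map $u(b,y)$, there is a gauge $\mathsf d_w$ in the variable $b$ with the following property. For all $b,b',y$, there is $y'$ such that*
$$\mathsf d_u\big((b,y),(b',y')\big)\le C\,\mathsf d_w(b,b').$$

We call $\mathsf d_w$ a *lifting gauge* for $u$.

*Proof.* By induction on the number of coordinates of $y$, we may take $y$ real. Prepare $u$. On a band, $|y-\theta(b)|$ ranges over an interval $(\ell_1(b),\ell_2(b))$ with $0\le\ell_1<\ell_2\le\infty$. Let $w$ list the indicators of the bases, the values of $u$ on the graphs, the coefficients in (7) and in $\varphi$, and the finite functions $\ell_1,\ell_2$.

We may assume that $\nu=\mathsf d_w(b,b')$ is small, so that $b$ and $b'$ lie in the same bases. If $(b,y)$ lies on a graph, take $(b',y')$ on the same graph. If it lies in a band, take $(b',y')$ in that band, with the same relative position in $(\ell_1,\ell_2)$ when $\ell_2<\infty$, and at the same distance from $\ell_1$ otherwise. Then $|y-\theta|$ changes by a factor $1+O(\nu)$. So does every factor of (7), because $E_i$ is Lipschitz and bounded away from zero on the compact closure of the range of $\varphi$. □

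**Lemma 7 (Critical levels).** *Let $W(b,y)$ be definable and $C^1$ in $y\in\mathbb R^d$. There are finitely many definable functions $c_i(b)$ such that*
$$\min_i|W(b,y)-c_i(b)|\le C\|y\|\,\|\nabla_yW(b,y)\|.$$

*Proof.* Apply Lemma 6 to the map $(W(b,y)-s,\,y)$, with base variable $(b,s)$. Let $c_i$ be given by (8) for the resulting map $w(b,s)$.

Put $s=W(b,y)$, and suppose $\ell:=\min_i|s-c_i(b)|>0$. For $s'$ near $s$, the gauge between $(b,s)$ and $(b,s')$ is at most $C|s'-s|/\ell$. Lifting gives $y'$ with $W(b,y')=s'$ and $\|y'-y\|\le C\|y\||s'-s|/\ell$. Hence
$$|s'-s|\le\big(\|\nabla_yW\|+o(1)\big)\,C\|y\|\,|s'-s|/\ell .$$
Divide by $|s'-s|$ and let $s'\to s$. □

An *$n$-graph* is a set $\Gamma=P(D)$, where $D\subset\mathbb R^n$ is open, $P$ is definable and $C^1$ with $\|DP\|\le C$, and $n$ of the coordinates of $P(\xi)$ form $\xi$. A definable set of dimension $n$ is a finite union of $n$-graphs and a set of smaller dimension. This follows by partitioning its smooth part according to the largest minor of the tangent plane, and then applying cell decomposition.

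For $b\in\Gamma$, let $\Pi_b$ be the orthogonal projection onto the normal space. Given a set $Z'$, the *clearance* of $b$ is $\varrho=\min\{1,\operatorname{dist}(b,Z')\}$.

**Lemma 8 (Adapted sets).** *For every definable map $u$ on an $n$-graph $\Gamma$, there is a definable set $Z'\supset\overline\Gamma\setminus\Gamma$ of dimension less than $n$ with the following property. If $b=P(\xi)$ has clearance $\varrho>0$, then $D$ contains the ball of radius $c\varrho$ about $\xi$, the map $u$ is $C^1$ near $b$, and*
$$\|Du_i(b)\|\le C|u_i(b)|/\varrho,\qquad\mathsf d_u(b,b')\le C\|b-b'\|/\varrho\quad(b'\in\Gamma). \tag{9}$$

We say that $Z'$ is *adapted* to $u$, or to $\mathsf d_u$. This property survives enlarging $Z'$.

*Proof.* Apply (8) to $u\circ P$ in each coordinate. Let $E\subset\mathbb R^n$ be a closed definable set of dimension less than $n$ that contains $\partial D$, the graphs of all resulting functions $c_j$, and the points where $u\circ P$ is not $C^1$. On $D\setminus E$ we have $\|\nabla(u_i\circ P)\|\le C|u_i\circ P|/\operatorname{dist}(\cdot,E)$.

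Put $Z'=P(E\cap D)\cup(\overline\Gamma\setminus\Gamma)$. The image of a shortest segment from $\xi$ to $E$ ends in $Z'$, so $\varrho\le C\operatorname{dist}(\xi,E)$. This gives the ball and the derivative bound. Grönwall's inequality gives the gauge bound when $\|b-b'\|\le c\varrho$, and that bound is trivial otherwise. □

**Lemma 9.** *Let $\Gamma$ be an $n$-graph.*

*(i) There is a gauge $\mathsf d_0$ on $\Gamma$ with $\|\Pi_b-\Pi_{b'}\|\le C\mathsf d_0(b,b')$ and the following property. If $Z'$ is adapted to $DP$, $b$ has clearance $\varrho>0$, and $\|b'-b\|\le c\varrho$, then*
$$\|\Pi_b(b'-b)\|\le C\,\mathsf d_0(b,b')\,\|b'-b\|.$$

*(ii) Let $Y(b,z)$ be definable on $\Gamma\times\mathbb R^d$, and let $Z'$ be adapted to a lifting gauge for $(Y,z)$. If $b$ has clearance $\varrho>0$ and $Y$ is differentiable at $(b,z)$, then*
$$\|D_bY\|\le C\big(|Y|+\|z\|\|\nabla_zY\|\big)/\varrho.$$

*Proof.* (i) Let $\mathsf d_0$ be the gauge of the entries of $\Pi$, plus a lifting gauge for $(\xi,\zeta)\mapsto(DP(\xi+\zeta),\zeta)$. Write $b=P(\xi)$ and $b'=P(\xi')$. We may assume that $\nu=\mathsf d_0(b,b')$ is small.

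By (9), $DP$ is $C/\varrho$-Lipschitz on a ball about $\xi$ of radius comparable to $\varrho$. Lifting moves $\zeta$ by $O(\nu\|\zeta\|)$, so
$$DP(\xi'+\zeta)=DP(\xi+\zeta)+O(\nu)\qquad(\|\zeta\|\le c_1\varrho).$$
Let $\psi(\lambda)$ be an entry of $DP(\xi+\lambda(\xi'-\xi))$. By uniform finiteness, its intervals of monotonicity are separated by at most $n_0$ points, where $n_0$ is a constant. For $c$ small enough, $\psi(\lambda+1)=\psi(\lambda)+O(\nu)$ on $[0,n_0+1]$.

On one of the intervals $[i,i+1]$, $0\le i\le n_0$, the function $\psi$ is monotone, and hence varies by $O(\nu)$. Translating back shows that it varies by $O(\nu)$ on $[0,1]$. Integration gives $b'-b=DP(\xi)(\xi'-\xi)+O(\nu\|\xi'-\xi\|)$, and we apply $\Pi_b$.

(ii) Move $b$ a small distance $\lambda$ along $\Gamma$. By (9) and Lemma 6, we can move $z$ by $O(\lambda\|z\|/\varrho)$ so that $Y$ changes by $O(\lambda|Y|/\varrho)$. Divide by $\lambda$ and let $\lambda\to0$. □

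## C PROOF OF THEOREM 1

### C.1 TWO STEPS AS ONE STABLE STEP

Replace $f$ by $\eta f$, so that $\eta=1$. Multiply $f$ and $h$ by a compactly supported semi-algebraic $C^3$ function equal to $1$ near $\mathcal K$. Now $f$ and $h$ are definable, and $f$, $g$, $H=\nabla^2f$ and $h$ are bounded and Lipschitz.

Put $F=G^2$. Since $\nabla\Psi=2g-Hg$, identity (3) holds with $e=g\circ G-g+Hg$. At almost every point of any line with direction $u$,
$$\partial_ue=(H\circ G-H)(I-H)u+(\partial_uH)g,\qquad\partial_u\nabla\Psi=u-(I-H)^2u-(\partial_uH)g.$$
Taylor's theorem and the first formula give
$$\|e(x)\|\le C\|g(x)\|^2,\qquad\|e(x)-e(x')\|\le C\big(\|g(x)\|+\|x-x'\|\big)\|x-x'\|. \tag{10}$$
The second formula shows that $\nabla\Psi$ is Lipschitz, and that
$$\Psi(x+u)\le\Psi(x)+\langle\nabla\Psi(x),u\rangle+\tfrac34\|u\|^2\qquad\text{if }\|g(x)\|+\|u\|\le c. \tag{11}$$

### C.2 A LYAPUNOV FUNCTION IN A TUBE

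Fix an integer $K\ge1$, and put $\sigma=N^{-A}$ and $Q=N^{A/K}$. Let $R\in[\sigma,1/Q]$. In definable constructions, $N,\sigma,Q,R$ are treated as independent parameters. The theorem is trivial for bounded $N$, so we assume $N$ large. In particular, $Q$ exceeds any fixed multiple of $\log N$. For a set $Z$, put
$$\rho_Z(x):=\sigma+\min\{1,\operatorname{dist}(x,Z)\}.$$

Let $\Gamma$ be an $n$-graph. Choose definably a nearest point $b=b(x)\in\overline\Gamma$ to $x$, and put $y=x-b$ and $r=\|y\|$. If $b\in\Gamma$, then $\Pi_by=y$. A superscript $+$ refers to the point $x^+=F(x)$, and $v:=y-y^+$.

**Proposition 10.** *There are a gauge $\mathsf d_*$ on $\Gamma$, a definable set $Z'\supset\overline\Gamma\setminus\Gamma$ of dimension less than $n$, and a function $V$ with $|V|\le C\log N$, all depending on the parameters, such that*
$$\frac{\|v\|}{r+r^++R/Q}\le V(x)-V(x^+)+CQ\log N\,\Big(\mathsf d_*(b,b^+)+\|g(x)\|+\frac1N\Big) \tag{12}$$
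*for every admissible $x$. Here $x$ is admissible if $r,r^+\le R$ and $\rho_{Z'}(x),\rho_{Z'}(x^+)\ge QR$.*

*Proof.* We choose $Z'$ last. It is adapted to $DP$ and to the finitely many definable maps and gauges on $\Gamma$ that occur below, including the indicators of their domains and of their defining cases. None of them depends on $Z'$. For admissible $x$, the points $b$ and $b^+$ have clearance at least $QR/2$, so they lie in $\Gamma$.

**Step 1: a potential for the normal motion.** For $b\in\Gamma$, let
$$X_b=\{x:\ b(x)=b,\ b^+\in\Gamma,\ r\le R,\ r^+\le R\}.$$
A tilde marks quantities attached to a second point $\tilde x\in X_b$. If $x\in X_b$ is admissible, then $\|b^+-\tilde b^+\|\le CR$, because $F$ is Lipschitz. Lemma 9(i) at $b^+$ and the triangle inequality give
$$\|\Pi_b(b^+-\tilde b^+)\|\le CR\big(\mathsf d_0(b,b^+)+\mathsf d_0(b,\tilde b^+)\big). \tag{13}$$
Choose definably a point of $X_b$ that minimizes $\mathsf d_0(b,b^+)$ up to an error $1/N$. Let $b^+_*$ be its value of $b^+$. If $X_b$ is empty, put $b_*^+=b$.

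Put $\mu(x)=\min\{R,\|g(x)\|\}$ and $\kappa(x)=\mu(x)^2\|g(x)\|$. Define $e_*(b)=e(b)$ if $\|g(b)\|\ge(2+2\sup\|H\|)R$, and $e_*(b)=0$ otherwise. For $x\in X_b$, we have $\|g(x)\|\ge\|g(b)\|/2\ge R$ in the first case, and $\|g(x)\|\le CR$ in the second. In both cases, (10) gives $e(x)-e_*(b)=O(\mu\|g\|)$. By (3),
$$\nabla\Psi(x)+e_*(b)+b^+-b=v+O(\mu\|g\|)\qquad(x\in X_b). \tag{14}$$

For all $y\in\mathbb R^d$, define
$$W(b,y)=\Psi(b+\Pi_by)+\langle e_*(b)+b_*^+-b,\ \Pi_by\rangle.$$
Let $c_i(b)$ be given by Lemma 7. Truncate them to a fixed interval that contains all values of $W$ with $\|y\|\le1$. This preserves the lemma for such $y$. Put $U_i=W-c_i$.

Let $\mathsf d_1$ be $\mathsf d_0$ plus a lifting gauge for the map $\big((U_i(b,y))_i,\ \kappa(b+y),\ y\big)$. For $x\in X_b$, set
$$\nu=\mathsf d_1(b,b^+)+1/N,\qquad a=R\nu+\mu\|g\|,\qquad\omega=\|v\|+a.$$
We have $\Pi_by^+=y^++O(R\nu)$. Projecting (14), and using (13) for the point that defines $b_*^+$, gives
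$$\nabla_yW(b,y)=v+O(a)\qquad\text{for admissible }x. \tag{15}$$

**Step 2: the level of $W$ controls $\nu$.** For each $i$, choose definably $\tilde x=\tilde x_i(b)\in X_b$ so that
$$\tau_i(b):=|U_i(b,\tilde y)|+R\tilde\omega$$
is at most twice its infimum over $X_b$. This infimum is at least $R^2/N$. If $X_b$ is empty, put $\tau_i=R^2/N$. We claim that every admissible $x$ satisfies
$$R^2\nu\le2\tau_i(b)+|U_i(b,y)|+CR\omega/Q. \tag{16}$$

Regard $\tilde x$ and $\tilde b^+$ as functions of $b$, and define
$$Y(b,z)=\Psi(\tilde x+z)-\Psi(\tilde x)+\langle e_*(b)+\tilde b^+-b,\ z\rangle.$$
We evaluate it at the normal vector $z=y-\tilde y$, which has norm at most $2R$. Put $\Delta=\|\tilde b^+-b^+\|$. Since $Y=W(b,y)-W(b,\tilde y)+\langle\tilde b^+-b_*^+,z\rangle$, equations (13) and (14) give
$$|Y|\le|U_i(b,y)|+C(\tau_i+R\omega),\qquad\|\nabla_zY\|\le\Delta+C\omega.$$

Let a dot denote the derivative in $b$ along a unit tangent vector $\zeta$, with $z$ fixed. We use three estimates.

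- By (9) applied to $\tilde y$, the derivative of $\tilde x$ is $\zeta+O(1/Q)$.
- Since $F$ is Lipschitz and $\tilde b^+-F(b)=O(R)$, (9) shows that the derivative of $\tilde b^+$ is bounded. It is tangent to $\Gamma$ at $\tilde b^+$, so its inner product with $z$ is $O(R\tilde\nu)$.
- By (10) and the definition of $e_*$, we have $\langle\dot e_*,z\rangle=O(\mu\|g\|)$.

Also $\langle\zeta,z\rangle=0$, and (14) gives $\nabla\Psi(x)-\nabla\Psi(\tilde x)=\tilde b^+-b^++O(\omega+\tilde\omega)$. Therefore
$$\dot Y=\langle\tilde b^+-b^+,\zeta\rangle+O(\Delta/Q+\omega+\tilde\omega).$$
Lemma 9(ii) now bounds the tangential part of $\tilde b^+-b^+$, and (13) bounds its normal part. Together they yield
$$\Delta\le C\big(\Delta/Q+\omega+\tilde\omega+|Y|/(QR)\big).$$
Absorbing the first term gives $R\Delta\le C(R\omega+\tau_i+|U_i(b,y)|)$. Finally, (9) at $b^+$ gives $\nu\le\tilde\nu+C\Delta/(QR)$, and $R^2\tilde\nu\le\tau_i$. This proves (16).

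**Step 3: definition of $V$.** For $|U|\le C$ and $N^{-3A-1}\le T\le C$, put
$$s=|U|+T,\qquad\Theta(U,T)=\frac Us\log(N^{3A+2}s).$$
The logarithm, which we denote by $\lambda$, lies between $1$ and $\mathcal L:=C\log N$. We compute $\partial_U\Theta=(T\lambda+|U|)/s^2$ and $\partial_T\Theta=U(1-\lambda)/s^2$. Hence
$$|\Theta|\le\mathcal L,\qquad\frac1s\le\partial_U\Theta\le\frac{\mathcal L}s,\qquad|\partial_T\Theta|\le\frac{\mathcal L}s. \tag{17}$$
When $r\le R$ and $b\in\Gamma$, define
$$T_i(x)=\frac{\tau_i(b)+\kappa(x)}Q,\qquad V(x)=C_0\sum_i\Theta\big(U_i(b,y),T_i(x)\big),$$
where $C_0$ is a large constant. Put $V=0$ elsewhere. Let $\mathsf d_*$ be $\mathsf d_1$ plus the gauge of $(\tau_i)_i$.

**Step 4: one update.** Let $x$ be admissible, and put $\gamma=\mathsf d_*(b,b^+)+\|g(x)\|+1/N$. We may assume that $Q\gamma$ is below a small constant. Otherwise (12) holds because its left side is at most $1$ and $|V|\le C\mathcal L$.

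Lift $(b^+,y^+)$ to $(b,y')$ using $\mathsf d_1$, so that $y'=y^++O(R\nu)$. Write $(U_i,T_i)$ for the values at $x$, and put
$$U_i'=U_i(b,y'),\qquad T_i'=\big(\tau_i(b)+\kappa(b+y')\big)/Q.$$
The values at $x^+$ differ from $U_i'$ and $T_i'$ by factors $1+O(\gamma)$. By (17), this changes $\Theta$ by $O(\mathcal L\gamma)$. It remains to estimate
$$\delta_i:=\Theta(U_i',T_i')-\Theta(U_i,T_i).$$

We have $\Pi_by'-y=-v+O(R\nu)$. Equations (11) and (15) give
$$U_i'-U_i\le-\tfrac18\|v\|^2+Ca^2,\qquad|U_i'-U_i|\le C\omega^2.$$
As a function of $\|g\|$, $\kappa$ has slope at most $3\mu^2$. Since $\|y'-y\|\le C\omega$ and $\mu^2\le a$, it follows that
$$|T_i'-T_i|\le C\big(\mu+\min\{\omega,R\}\big)^2\omega/Q\le C\omega^2/Q.$$
As $Q$ is much larger than $\mathcal L$, we obtain
$$U_i'-U_i+\mathcal L|T_i'-T_i|\le-\tfrac1{16}\|v\|^2+C_1a^2. \tag{18}$$
Put $s_i=|U_i|+T_i$. On the segment from $(U_i,T_i)$ to $(U_i',T_i')$, we have $s=s_i+O(\omega^2)$.

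*Fast updates: $\|v\|^2\ge32C_1a^2$.* Integrate along this segment, using $|\partial_T\Theta|\le\mathcal L\,\partial_U\Theta$ and (18). For every $i$, this gives
$$\delta_i\le-\frac{c\|v\|^2}{s_i+\|v\|^2}\le0.$$
By Lemma 7 and (15), some $i$ satisfies $|U_i|\le Cr\|v\|$. For this $i$, the choice of $\tilde x_i$ gives $\tau_i\le2(|U_i|+R\omega)\le CR\|v\|$. Also $\kappa\le Ra\le CR\|v\|$. Hence $s_i\le C(r+R/Q)\|v\|$. Since $\|v\|\le r+r^+$,
$$\delta_i\le-\frac{c\|v\|}{r+r^++R/Q}.$$
This proves (12) when $C_0$ is large.

*Slow updates: $\|v\|^2<32C_1a^2$.* The left side of (12) is at most $CQa/R\le CQ\gamma$. We show that $a^2\le CQs_i\gamma$ for every $i$.

If $R\nu\le\mu\|g\|$, then $a^2\le4\kappa\|g\|\le4Qs_i\gamma$. Otherwise $\omega\le CR\nu$, and the last term of (16) can be absorbed. This gives $R^2\nu\le4Qs_i$, so $a^2\le4R^2\nu^2\le16Qs_i\gamma$.

Since $\omega\le Ca$ and $Q\gamma$ is small, we have $s\ge s_i/2$ on the segment. Then (17) gives $\delta_i\le C\mathcal La^2/s_i\le C\mathcal LQ\gamma$, and (12) follows. □

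### C.3 INDUCTION ON THE DIMENSION

Consider an orbit $z_{j+1}=F(z_j)$ with at most $N$ steps. Sums over $j$ range over these steps, and $\Lambda:=1+\sum_j\|g(z_j)\|$.

Let $w$ be a definable map on $\mathbb R^d$, let $Z$ be a definable set, and let $S\ge1$. We call $x$ *$(S,Z)$-regular for $w$* if
$$\mathsf d_w(x,x')\le S\,\|x-x'\|/\rho_Z(x)\qquad\text{for all }x'.$$
We write $X\lessapprox X'$ if $X\le C_\varepsilon N^\varepsilon X'$ for every $\varepsilon>0$, with $C_\varepsilon$ independent of $N$, $S$, the orbit and the parameters.

**Proposition 11.** *The sum of $\mathsf d_w(z_j,z_{j+1})$, over those $j$ for which $z_j$ is $(S,Z)$-regular for $w$, is $\lessapprox S\Lambda$.*

*Proof.* We induct on $n=\dim Z$, for all definable families at once. If $Z$ is empty, then $\rho_Z\ge1$, and the claim follows from $\|F(x)-x\|\le C\|g(x)\|$. The distance to a finite union is the distance to one of its pieces. In the inductive step, we may therefore assume that $Z=\Gamma$ is an $n$-graph.

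Fix $K$ and put $R_i=Q^{-i}$, so that $R_K=\sigma$. Apply Proposition 10 at the scales $R_1,\dots,R_K$. Let $\bar{\mathsf d}$ be the sum of the resulting gauges and a lifting gauge for $(w(b+y),y)$. Let $Z'$ have dimension less than $n$, contain all the resulting sets, and be adapted to $\bar{\mathsf d}$. Write $\rho=\rho_{Z'}$.

Let $\chi$ equal $1$ on $[0,\frac12]$, vanish on $[1,\infty)$, and be linear in between. For $0\le i\le K$, put
$$\chi_i(x)=\chi\Big(\frac{r(x)}{R_i}\Big)\,\chi\Big(\frac{QR_i}{\rho(x)}\Big),\qquad\chi_{ij}=\min\{\chi_i(z_j),\chi_i(z_{j+1})\}.$$
Then $\chi_0=0$, and $\chi_i$ is $4/R_i$-Lipschitz. If $\chi_{ij}>0$, then $z_j$ is admissible at scale $R_i$. We write $b_j,r_j,v_j$ for the quantities attached to $z_j$.

**Step 1: motion of the nearest point.** Suppose $\chi_i(x)>0$ and $\|x'-x\|\le c\rho(x)$, with $c$ small. Then $b=b(x)$ and $b'=b(x')$ have clearance at least $\rho(x)/2$. Lemma 9(i) at both points, together with (9), gives
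$$|\langle y-y',b-b'\rangle|\le C\frac{r+r'}{\rho(x)}\|b-b'\|^2\le\tfrac12\|b-b'\|^2.$$
Since $x-x'=(b-b')+(y-y')$, we get $\|b-b'\|\le2\|x-x'\|$.

Let $u$ be the map that defines $\bar{\mathsf d}$. By (9), $x$ is $(C,Z')$-regular for $u\circ b$; for distant $x'$ the required bound is trivial. The induction hypothesis gives
$$\sum_j\chi_{ij}\,\bar{\mathsf d}(b_j,b_{j+1})\lessapprox\Lambda. \tag{19}$$

**Step 2: normal motion.** Put
$$J_i=\sum_j|\chi_i(z_{j+1})-\chi_i(z_j)|,\qquad E_i=\sum_j\chi_{ij}\frac{\|v_j\|}{r_j+r_{j+1}+R_{i+1}}.$$
Multiply (12) by $\chi_{ij}$ and sum by parts. The terms containing $V$ contribute at most $C(1+J_i)\log N$. With (19), this gives
$$E_i\lessapprox J_i+Q\Lambda. \tag{20}$$

To bound $J_{i+1}$ for $i<K$, divide the steps into three classes.

- If $\rho(z_j)\le4QR_i$, then $z_j$ is $(CQ^2,Z')$-regular for $1+\chi_{i+1}$. By induction, these steps contribute $\lessapprox Q^2\Lambda$.
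- If $\rho(z_j)>4QR_i$ and $\rho(z_{j+1})<2QR_i$, then $\mathsf d_\rho(z_j,z_{j+1})\ge1/3$. Every point is $(1,Z')$-regular for $\rho$, so there are $\lessapprox\Lambda$ such steps.
- Otherwise, the second factors of $\chi_i$ and $\chi_{i+1}$ equal $1$ at both endpoints. The change of $\chi_{i+1}$ is then at most $C\|v_j\|/(r_j+r_{j+1}+R_{i+1})$. If this change is nonzero, $\chi_i$ equals $1$ at one endpoint, so $1=\chi_{ij}+|\chi_i(z_{j+1})-\chi_i(z_j)|$. These steps contribute at most $CE_i+J_i$.

Thus $J_{i+1}\lessapprox J_i+E_i+Q^2\Lambda$. We start from $J_0=E_0=0$ and iterate this bound with (20). Since $K$ is fixed,
$$J_i+E_i\lessapprox Q^2\Lambda\qquad(i\le K). \tag{21}$$

**Step 3: variation of $w$.** Let $x=z_j$ be $(S,\Gamma)$-regular for $w$. If $\rho(x)\le Q^3\rho_\Gamma(x)$, then $x$ is $(SQ^3,Z')$-regular. By induction, these steps contribute $\lessapprox SQ^3\Lambda$.

Otherwise $\rho_\Gamma(x)=r+\sigma<\rho(x)/Q^3$. Choose $1\le i<K$ with $R_{i+1}<4(r+\sigma)\le R_i$. Then $\chi_i(x)=1$. We claim that, if $\chi_{ij}>0$,
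$$\mathsf d_w(x,x^+)\le CS\Big(\bar{\mathsf d}(b,b^+)+\frac{\|v\|}{r+r^++R_{i+1}}\Big). \tag{22}$$
This is trivial unless $\bar\nu=\bar{\mathsf d}(b,b^+)$ is small and $\|v\|\le r+\sigma$. In that case $r+r^++R_{i+1}\le7(r+\sigma)$. Lifting gives $y'=y^++O(\bar\nu r^+)$ with $\mathsf d_w(b+y',x^+)\le C\bar\nu$. Regularity gives $\mathsf d_w(x,b+y')\le S(\|v\|+C\bar\nu r^+)/(r+\sigma)$. Adding the two bounds proves (22).

Again $1=\chi_{ij}+|\chi_i(z_{j+1})-\chi_i(z_j)|$. By (19), (21) and (22), these steps contribute $\lessapprox SQ^2\Lambda$. The whole sum is therefore $\lessapprox SN^{3A/K}\Lambda$. Since $K$ is arbitrary, the proposition follows. □

### C.4 CONCLUSION

*Proof of Theorem 1.* Take $Z=\mathbb R^d$, so that $\rho_Z=\sigma$. Take $w=(h_++\sigma,\ h_-+\sigma)$, where $h_\pm=\max\{\pm h,0\}$. Since $h$ is Lipschitz, every point is $(C,Z)$-regular for $w$. The $t$-th term of (2) is at most $2\mathsf d_w(x_t,x_{t+2})$. Apply Proposition 11 to the even iterates and to the odd iterates. □

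*Proof of Corollary 2.* The $t$-th term of (2) is at least $\mathsf d(h_+(x_t)+\sigma,\ h_+(x_{t+2})+\sigma)$. During a slip, $h_++\sigma$ passes between $\sigma$ and a value of at least $2\sigma$. By the triangle inequality, each slip contributes at least $1/3$ to (2), and distinct slips use distinct terms.

By Cauchy–Schwarz and (1),
$$\sum_{t<N}\|g_t\|\le\Big(\frac{N\,(f(x_0)-f(x_N))}{\eta M^g_{0:N}}\Big)^{1/2},$$
and $f$ is bounded on $\mathcal K$. □

## D PROOF OF THEOREM 3

Telescoping (5) shows that $g_t\to0$. Since $f(x_{jk})$ decreases, $f(x_t)$ converges to some $f_\infty<f(x_0)$. Telescoping from time $t$ gives
$$f(x_t)-f_\infty\ge\eta c\sum_{s\ge t}\|g_s\|^{2m+2}. \tag{23}$$
Hölder's inequality now gives the bound on $\Lambda_N$.

**A lower bound on the gradient.** Apply Lemma 7 to a cutoff of $f$. It gives finitely many numbers $c_i$ with $\min_i|f(x_t)-c_i|\le C\|g_t\|$. Hence $f_\infty$ is one of them, and $f(x_t)-f_\infty\le C\|g_t\|$ for large $t$. By (23),
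$$\|g_t\|\ge c\sup_{s\ge t}\|g_s\|^{2m+2}.$$
The margin hypothesis and (1) give $\sum_{s<T}\|g_s\|^2\ge cT^\beta$ for large $T$. With $T=\lceil t^{2/\beta}\rceil$, this implies
$$ct^2\le Ct+T\sup_{s\ge t}\|g_s\|^2.$$
So $\|g_t\|$ is eventually bounded below by a fixed negative power of $t$. By (5), we can choose $A$ and $t_0$ such that
$$D_t:=f(x_t)-f(x_{t+k})\ge2kN^{-A}\qquad(t_0\le t<N).$$

**Comparison of the blocks.** Put $h=f-f\circ G^2$ and $h_t=h(x_t)$. Apply Theorem 1 with horizon $N+2k$. For any fixed $\theta>0$, only $O(N^\varepsilon\Lambda_N)$ terms of (2) exceed $\theta$. If $\theta$ is small in terms of $k$, it follows that all but $O(N^\varepsilon\Lambda_N)$ times $t<N$ satisfy $t\ge t_0$ and
$$|h_{t+2j}-h_t|\le\tfrac12\big(|h_t|+N^{-A}\big)\qquad(0\le j<k).$$
At such a time,
$$D_t\le D_t+D_{t+k}=\sum_{j<k}h_{t+2j}\le k\big(h_t+\tfrac12|h_t|\big)+\tfrac14D_t.$$
This forces $h_t>0$, and then $h_t\ge D_t/(2k)$. □

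## E PROOFS FOR SECTION 4

For the loss (6), we have $f(p,0)=\frac12\|p\|^2$. The derivative of $f$ at $(p,0)$ in a direction $(0,\zeta)$ is
$$\big\langle p,\ D\mathcal M(0)[\zeta]^\top p-\mathcal M(p)^\top\zeta\big\rangle=-\langle\mathcal M(p)p,\zeta\rangle,$$
by skew-symmetry. Thus $G(p,0)=(0,\mathcal M(p)p)$, and the same holds with the branches exchanged. Start from $(p_0,0)$ and put $p_{t+1}=\mathcal M(p_t)p_t$. Then $x_t$ is $(p_t,0)$ for even $t$ and $(0,p_t)$ for odd $t$, and
$$f(x_t)=\tfrac12\|p_t\|^2,\qquad\|g_t\|^2=\|p_t\|^2+\|p_{t+1}\|^2. \tag{24}$$
Below we identify $\mathbb C$ with $\mathbb R^2$, so that multiplication by $\mathrm i$ is skew-symmetric.

### E.1 PROOF OF PROPOSITION 4

Put $\lambda=1-\beta$ and $p=(z,s,u,w)\in\mathbb C\times\mathbb R^3$. Consider the map
$$z^+=e^{\mathrm is}(1-\lambda u^2)z,\qquad s^+=(1-\lambda u^2)s,\qquad u^+=(1-u^2)u,$$
$$w^+=w+\big[(1-\lambda u^2)(1+\operatorname{Re}z^+)-1-\operatorname{Re}z\big]s.$$
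The displayed coefficients define $\mathcal M$. The bracket vanishes to second order at the origin, so the only linear term of $\mathcal M$ is the skew-symmetric block $\mathrm is$.

Take $z_0=s_0=u_0>0$ small, and $w_0=s_0+s_0^2$. With $\theta_t=\sum_{j<t}s_j$, induction gives
$$z_t=s_te^{\mathrm i\theta_t},\qquad w_t=s_t+s_t^2\cos\theta_t.$$
From $u_{t+1}^{-2}=u_t^{-2}+2+O(u_t^2)$ we get $u_t^2=1/(2t)+O(t^{-2}\log t)$. Hence $s_t\asymp t^{-\lambda/2}$ and $\|p_t\|\asymp s_t$. By (1) and (24), $M^g_{0:N}\asymp N^{-\beta}$ and $\Lambda_N\asymp\theta_N\asymp N^{(1+\beta)/2}$.

In one step, $|z|^2+s^2+u^2$ changes by $O(s_t^2/t)$, while
$$w_{t+1}-w_t=-s_t^3\sin\theta_t+O(s_t^4+s_t/t).$$
Since $1/t=o(s_t^2)$, every fixed $k$ satisfies
$$f(x_t)-f(x_{t+k})=ks_t^4\big(\sin\theta_t+o(1)\big).$$
The increments of $\theta_t$ tend to zero, and $s_t^4\ge cN^{-2\lambda}\gg N^{-2}$ for $t\le N$. Each sufficiently late full turn of $\theta_t$ therefore produces a slip. There are $\Omega(\theta_N)$ such turns before time $N$. □

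### E.2 PROOF OF PROPOSITION 5

Put $\gamma=(k^2-2)/24$ and $p=(z,s)\in\mathbb C\times\mathbb R$. Define
$$\mathcal M(p)=\operatorname{diag}\big(e^{\mathrm is}\phi^5,\ \phi\big),\qquad\phi=1-s^6+s\operatorname{Re}z+\gamma s^8.$$
Take $s_0>0$ small and $z_0=s_0^5$. With $\theta_t=\sum_{j<t}s_j$, induction gives
$$z_t=s_t^5e^{\mathrm i\theta_t},\qquad s_{t+1}=s_t-s_t^7\big(1-\cos\theta_t-\gamma s_t^2\big),\qquad f(x_t)=\tfrac12(s_t^2+s_t^{10}).$$

**Change over a block.** Fix $1\le j\le k$. Write $s=s_t$ and $\bar\theta_t=\theta_t+(j-1)s_t/2$. For $l\le k$, we have $s_{t+l}=s+O(s^7)$ and $\theta_{t+l}=\theta_t+ls+O(s^7)$. Moreover,
$$\frac1j\sum_{l<j}\cos(\theta_t+ls)=\cos\bar\theta_t\,\frac{\sin(js/2)}{j\sin(s/2)}=\cos\bar\theta_t\Big(1-\frac{j^2-1}{24}s^2+O(s^4)\Big).$$
Consequently,
$$s_t-s_{t+j}=js^7\Big[(1-\cos\bar\theta_t)\big(1+O(s^2)\big)+\frac{j^2-k^2+1}{24}s^2+O(s^4)\Big]. \tag{25}$$
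For $j=k$, this gives $cs^9\le s_t-s_{t+k}\le Cs^7$. By induction, $0<s_t\le2s_0$ for all $t$, and $s_t\to0$.

**Rates.** The quantity $s_t^{-6}+6\sin\theta_t/s_t$ has increments $6+O(s_t)$. Hence $s_t\sim(6t)^{-1/6}$. By (1) and (24), $M^g_{0:N}\asymp N^{-2/3}$ and $\Lambda_N\asymp\theta_N\asymp N^{5/6}$.

**The block condition.** For small $s_0$, the trajectory lies in a ball on which $\|\nabla^2f\|_2\le L:=3$. Since $k$ is even, $S_k(x_t)=x_t-x_{t+k}$ lies in one branch, and
$$\mathcal C_3^{(k)}(x_t)=\tfrac12\big(\|p_t\|^2-\|p_{t+k}\|^2\big)-\|p_t-p_{t+k}\|^2.$$
The first term is at least $\frac12s(s_t-s_{t+k})\ge cs^{10}$, and the second is $O(s^{12})$. Since $B_k(x_t)\asymp s^2$, inequality (4) holds with $m=4$.

**Shorter blocks.** Let $j<k$. The increments of $\bar\theta_t$ are $s_t+O(s_t^7)$. In every turn, there is therefore a time at which $\bar\theta_t$ is within $s/2+O(s^7)$ of $2\pi\mathbb Z$. At that time $1-\cos\bar\theta_t\le s^2/8+O(s^4)$, so the bracket in (25) is at most
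$$\frac{j^2-k^2+4}{24}s^2+O(s^4)\le\frac{5-2k}{24}s^2+O(s^4)<0.$$
Thus $s_{t+j}>s_t$, and $f(x_{t+j})>f(x_t)$. There are $\Omega(\theta_N)=\Omega(\Lambda_N)$ turns before time $N$. □
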